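# An Inertial Modified Equation for Stochastic ADMM at the Critical Proximal Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified equation of stochastic ADMM is a gradient flow with noise of size $\sqrt\epsilon$, where $1/\epsilon$ is the penalty parameter. For over-relaxed linearized and gradient-based ADMM, its coefficient matrix becomes singular at a critical proximal weight. We find the continuous model there. The iterates follow a rapidly oscillating Langevin equation, the residual becomes its velocity, and the fluctuations no longer vanish with $\epsilon$. We prove weak approximation of every order below $1/4$ over $T/\epsilon$ iterations, in any dimension and with no assumption on the underlying Hamiltonian flow. The exponent $1/4$ is optimal, even for strongly convex problems. For a generic constraint matrix we also identify a limit diffusion that does not depend on $\epsilon$.

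## 1 Introduction

Stochastic ADMM is a standard method for regularized learning problems whose data arrive one sample at a time. These problems have the form

$$\min_{x\in\mathbb R^d}V(x):=f(x)+g(Ax),\qquad f(x)=\mathbb E_\xi f(x,\xi).\tag{1}$$

Zhou, Yuan, Li and Sun (2020) model a general family of such methods by the stochastic modified equation (SME)

$$\widehat M\,dX_t=-V'(X_t)\,dt+\sqrt\epsilon\,\sigma(X_t)\,dW_t,\qquad \widehat M=cI+(\alpha^{-1}-\omega)A^\top A.\tag{2}$$

Here $\rho=1/\epsilon$ is the penalty, $c\rho$ is the proximal parameter, $\alpha$ is the relaxation parameter, and $\omega=1$ indicates that the penalty term is linearized. The matrix $\Sigma=\sigma^2$ is the covariance of $f'(x,\xi)$.

According to (2), decreasing $\widehat M$ speeds up the method. The range of parameters in that paper allows $\widehat M$ to become singular, and then (2) loses its time derivative in some directions. We ask what the continuous limit of the algorithm is at that point.

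### 1.1 The Critical Variants of Stochastic ADMM

For $c>0$ and $\omega\in\{0,1\}$, singularity requires $\omega=1$ and $\alpha>1$. We therefore fix $\alpha\in(1,2)$ and $A\neq0$ and consider

$$\begin{aligned}
x_{k+1}&=x_k-c^{-1}\big[A^\top(Ax_k-z_k+u_k)+\epsilon F_{k+1}\big],\\
z_{k+1}&=\arg\min_z\Big\{g(z)+\tfrac\rho2\big|\alpha Ax_{k+1}+(1-\alpha)z_k-z+u_k\big|^2\Big\},\\
u_{k+1}&=u_k+\alpha Ax_{k+1}+(1-\alpha)z_k-z_{k+1},
\end{aligned}\tag{3}$$

where $F_{k+1}=\omega_1f'(x_k,\xi_{k+1})+(1-\omega_1)f'(x_{k+1},\xi_{k+1})$ and the $\xi_k$ are iid. This is linearized ADMM for $\omega_1=0$ and gradient-based ADMM for $\omega_1=1$. We start from a fixed $x_0$ with $z_0=Ax_0$ and $u_0=\epsilon g'(z_0)$. The residual is $r_k=Ax_k-z_k$.

Set

$$\beta=1-\alpha^{-1},\qquad c_*=\beta\|A\|^2,\qquad M_0=c_*I-\beta A^\top A,\qquad m=c_*/\alpha .$$

We study the **critical window** $c=c_*+\gamma\epsilon$, with $\gamma\in\mathbb R$ fixed. Thus $\widehat M=M_0+\gamma\epsilon I$. Let $N=\ker M_0$, the top right singular space of $A$. Write $\Pi$ for the orthogonal projection onto $N$ and $M_0^+$ for the pseudoinverse.

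### 1.2 Main Results

Define the **inertial SME** for $X_t\in\mathbb R^d$ and $U_t\in N$ by $X_0=x_0$, $U_0=0$ and

$$\begin{aligned}
\Pi\,dX_t&=\epsilon^{-1/2}U_t\,dt,\\
M_0\,dX_t+m\sqrt\epsilon\,dU_t&=-\big[V'(X_t)+\sqrt\epsilon\,\Gamma(X_t)U_t\big]dt+\sqrt\epsilon\,\sigma(X_t)\,dW_t,
\end{aligned}\tag{4}$$

with friction matrix

$$\Gamma(x)=\gamma I+\alpha^{-1}V''(x)-\omega_1f''(x).$$

Formally setting $\Pi=0$ gives back an equation of the form (2). We prove that $(x_k,\epsilon^{-1/2}r_k)$ is approximated by $(X_{k\epsilon},-\beta AU_{k\epsilon})$ for all $k\le T/\epsilon$, with weak error $O(\epsilon^{1/4-\delta})$ for every $\delta>0$. No model that sees the noise only through $\Sigma$ has order greater than $1/4$.

### 1.3 Review and Related Work

*Stochastic ADMM and its continuous models.* Stochastic ADMM was developed by Ouyang et al. (2013), among others. Equation (2) is due to Zhou et al. (2020); see also Li (2024). Their theorems are stated for all $c\ge0$, but their arguments need $\widehat M$ to be invertible. França, Robinson and Vidal (2018) obtain a second-order equation for deterministic ADMM with an added momentum step. Scheme (3) has no such step.

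*Continuous models with inertia.* In the fast time $s=t/\sqrt\epsilon$, equation (4) is a Hamiltonian system with friction and noise variance of order $\sqrt\epsilon$. We must follow it until $s=T/\sqrt\epsilon$. Existing results do not reach this regime.

- The momentum SMEs of Li, Tai and E (2019) hold for bounded $s$. Extending them by Gronwall's inequality costs a factor $e^{CT/\sqrt\epsilon}$.
- Guillin et al. (2024) compare momentum SGD with Langevin diffusion at fixed friction.
- Wang et al. (2023) treat the overdamped regime, where momentum SGD behaves like SGD.
- Averaging theory (Freidlin and Wentzell, 2012) reaches our time scale, but uses structure such as periodicity or integrability of the fast flow.

The closest estimate we know for general flows comes from another subject. Hernández, Ranard and Riedel (2023) compare Lindblad and Fokker–Planck evolutions, whose generators differ by a third-order term, as ours do. At diffusion strength $\hbar$ their error is $O(s\sqrt\hbar)$. The analogous bound here, with $\hbar=\sqrt\epsilon$, would stop at $s\approx\epsilon^{-1/4}$.

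*Tools.* We combine Lindeberg replacement with three ideas from elsewhere. The first is a deterministic path shift, as in the Bismut formula of Guillin and Wang (2012). The second is an integrated gradient bound in the spirit of Evans (2010). The third is the use of entropy increments to control gradients, as in Benjamini et al. (2015). The averaging step in Theorem 4 uses the classical method.

### 1.4 Contributions

- We derive the continuous model of stochastic ADMM at the critical weight for every constraint matrix.
- We prove a comparison theorem for weakly perturbed Hamiltonian recursions on the full diffusive time scale. It allows discrete, skewed, state-dependent noise and chaotic fast motion.
- We determine the optimal weak exponent, $1/4$.
- We show that the $\sqrt\epsilon$ law for the fluctuations fails, and that $\omega_1$, which is absent from (2), can decide whether they saturate or grow exponentially.

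### 1.5 Notations and Assumptions

Primes denote derivatives. We assume the following throughout.

1. $f(\cdot,\xi)$ and $g$ are $C^7$. Their derivatives of orders $2$ to $7$, and $f'(0,\xi)$, are bounded uniformly in $\xi$.
2. $V(x)\ge a_0|x|^2-C$ for some $a_0>0$.
3. $\Sigma(x)\succeq a_0I$ for all $x$.

Convexity is not needed, since the subproblems of (3) are strongly convex for small $\epsilon$. The assumptions cover ridge regression with bounded data, nonsingular feature covariance and independent, nondegenerate label noise.

Put $\eta(x,\xi)=f'(x)-f'(x,\xi)$, $\kappa(x)=\mathbb E\,\eta(x,\xi)^{\otimes3}$ and $\sigma=\Sigma^{1/2}$. A colon denotes contraction of tensors. We always take $\epsilon$ small. Constants may depend on the problem, the fixed parameters and $T$, but not on $\epsilon$ or $k\le T/\epsilon$. The symbol $O(\cdot)$ has a deterministic constant. A random variable is $O_*(a)$ if its $L^r$ norm is at most $C_ra$ for every $r<\infty$.

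## 2 Weak Approximation to Critical Stochastic ADMM

**Theorem 1 (inertial SME).** *Let $c=c_*+\gamma\epsilon$ and $T,\delta>0$. If $\varphi\in C^5$ and its derivatives up to order five have polynomial growth, then*

$$\max_{k\le T/\epsilon}\Big|\mathbb E\varphi\big(x_k,\epsilon^{-1/2}r_k\big)-\mathbb E\varphi\big(X_{k\epsilon},-\beta AU_{k\epsilon}\big)\Big|\le C\epsilon^{1/4-\delta}.$$

*Sketch of proof.* A linear change of variables turns (3) into a perturbed symplectic Euler scheme. Noise smooths the backward functions on the scale $\epsilon^{1/4}$, however strongly the flow stretches. Their derivatives are bounded by a local variance, and these variances are summable. This controls every error except the one from the third moment $\kappa$, for which it gives only $O(1)$. The remaining gain comes from entropy. Each step nearly preserves volume, so the information carried by the state about the latest sample sums to $O(\log(1/\epsilon))$ over the run. This permits an integration by parts.

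**Theorem 2 (the exponent is optimal).** *Let $d=2$, $A=I$, $g=0$, $\omega_1=1$ and $\gamma=0$. There are two problems with the same $x_0$, the same strongly convex $f$ and the same constant $\Sigma$, and there is $\varphi\in C_c^\infty$, such that their iterates satisfy*

$$\max_{k\le T/\epsilon}\big|\mathbb E\varphi(x_k)-\mathbb E\varphi(\tilde x_k)\big|\ge\epsilon^{1/4+\delta}$$

*for every $T,\delta>0$ and all sufficiently small $\epsilon$.*

Complete proofs of all results in this section are in Appendix B.

**Remark 1.** The comparison theorem of Appendix A also applies to the heavy-ball iteration $v_{k+1}=(1-\gamma\epsilon)v_k-\sqrt\epsilon f'(x_k,\xi_{k+1})$, $x_{k+1}=x_k+\sqrt\epsilon\,v_{k+1}$, $v_0=0$. Take $g=0$, $M_0=0$, $m=1$ and $\Gamma=\gamma I$. This is the regime in which momentum tends to one at a fixed effective learning rate $1/\gamma$.

Started at a minimizer, the deterministic algorithm does not move, and (2) with $\widehat M\succ0$ predicts a mean square error $O(\epsilon)$. At the critical weight the error does not vanish.

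**Corollary 3.** *Let $V$ be strongly convex with minimizer $x_*$. For every $x_0$, including $x_0=x_*$, and all $0\le t_1<t_2$,*

$$\liminf_{\epsilon\to0}\ \epsilon\sum_{t_1\le k\epsilon<t_2}\mathbb E|x_k-x_*|^2>0.$$

For generic $A$ we have $\dim N=1$, and the oscillation can be averaged out. Choose orthonormal coordinates $x=(q,w)\in N\times N^\perp$ and put

$$V_*(w)=\min_qV(q,w),\qquad \mathcal E(x,v)=\tfrac m2v^2+V(x)-V_*(w).$$

For a function $\phi(x,v)$, let $\langle\phi\rangle(\mathcal E,w)$ be its time average over the periodic orbit of $\dot q=v$, $m\dot v=-\partial_qV(q,w)$ with energy $\mathcal E$.

**Theorem 4 (limit for generic $A$).** *Let $\dim N=1$ and let $V$ be strongly convex. The system*

$$\begin{aligned}
dw_t&=-M_0^+\langle V'\rangle\,dt,\\
d\mathcal E_t&=\Big\langle\frac{\Sigma_{11}}{2m}-\Gamma_{11}v^2-(V'-V_*')\cdot M_0^+V'\Big\rangle dt+\big\langle\Sigma_{11}v^2\big\rangle^{1/2}dB_t,
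\end{aligned}\tag{5}$$

*with $B$ a scalar Brownian motion, $w_0=(I-\Pi)x_0$ and $\mathcal E_0=\mathcal E(x_0,0)$, has a solution with $\mathcal E_t\ge0$ that is unique in law. As $\epsilon\to0$, $(I-\Pi)x_{\lfloor t/\epsilon\rfloor}$ converges in law to $w_t$. For test functions $\varphi(x)$ as in Theorem 1,*

$$\epsilon\sum_{k<t/\epsilon}\mathbb E\varphi(x_k)\longrightarrow\int_0^t\mathbb E\langle\varphi\rangle(\mathcal E_s,w_s)\,ds.$$

Thus even the directions in which $\widehat M$ stays positive follow a force averaged over an oscillation of random amplitude.

## 3 Examples

**Example 1: quadratic problems.** Let $f$ and $g$ be quadratic, with $\mathsf H=V''\succ0$ and $\Sigma$ constant. Let $q_*(w)$ minimize $V(\cdot,w)$. Then $\langle v^2\rangle=\mathcal E/m$ and $\langle(q-q_*)^2\rangle=\mathcal E/\mathsf H_{11}$. The energy is the Cox–Ingersoll–Ross process

$$d\mathcal E_t=\Big(\frac{\Sigma_{11}}{2m}-a\mathcal E_t\Big)dt+\sqrt{\frac{\Sigma_{11}\mathcal E_t}{m}}\,dB_t,\qquad a=\frac{\Gamma_{11}}m+\frac{(\mathsf HM_0^+\mathsf H)_{11}}{\mathsf H_{11}}.$$

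Its mean stays bounded exactly when $a>0$. The second term of $a$ is damping caused by coupling to the noncritical directions.

**Example 2: one dimension.** Take $A=1$, $g=0$, $f(x,\xi)=x^2/2-\xi x$ with $\xi$ a fair sign, and $x_0=0$. Let $\alpha=3/2$ and $c=1/3$, so that $m=2/9$ and $\Gamma=2/3-\omega_1$. In the time-averaged sense of Theorem 4, $\mathbb Ex_{\lfloor t/\epsilon\rfloor}^2$ tends to

$$\tfrac34\big(1-e^{-3t}\big)\quad(\omega_1=0),\qquad\qquad\tfrac32\big(e^{3t/2}-1\big)\quad(\omega_1=1).$$

Equation (2) does not distinguish these two algorithms.

## 4 Conclusion

At the critical proximal weight, stochastic ADMM behaves as a weakly damped oscillator driven by its gradient noise. Increasing the penalty makes the oscillation faster but does not make it small. Equation (4) describes this on the original time scale, with the best possible weak exponent.

## 5 Future Work

Our results need smooth $g$ and nondegenerate noise, and it would be useful to remove either condition. We have not decided whether the endpoint bound $O(\epsilon^{1/4})$ holds. Also, the error in Theorem 2 is exhibited at time $k\epsilon\asymp\sqrt\epsilon\log(1/\epsilon)$, so a better rate at a fixed time $t>0$ remains possible.

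# Appendix

## A Weak Approximation on the Diffusive Time Scale

Write $h=\epsilon^{1/2}$ and $\nu=\epsilon^{1/4}$, and fix an integer $K\le T/\epsilon$. A state is $y=(q,p)\in N\times\mathbb R^d$. Define

$$x(y)=q+hM_0^+p,\qquad v(y)=\Pi p/m,\qquad y_0=(\Pi x_0,\;M_0x_0/h).$$

Fix a smooth compactly supported map $\chi$ equal to the identity near $0$, and put

$$b(y)=-V'(x(y))-\Gamma(x(y))\,\chi(hv(y)).$$

The derivatives of $b$ of orders $1$ to $5$ are bounded, and $\nabla_pb=O(h)$. Also $\chi(hv)=O(h|v|)$ and $\chi(hv)=hv+O(h^2|v|^2)$. In this appendix, $\Gamma$ may be any bounded matrix function with five bounded derivatives.

The derivative of $\sigma$ is bounded. Indeed, work in an eigenbasis of $\sigma(x)$ with eigenvalues $s_i$. A derivative in a unit direction satisfies

$$(s_i+s_j)\dot\sigma_{ij}=\mathbb E[\dot\eta_i\eta_j+\eta_i\dot\eta_j]=O(s_i+s_j).$$

**Definition 5.** An adapted sequence $Y_k=(q_k,p_k)$ is *admissible of type $\theta\in\{0,1\}$* if $Y_0-y_0=O_*(h)$, both $x(Y_k)$ and $v(Y_k)$ are $O_*(1)$, and

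$$p_{k+1}=p_k+h\,b(Y_k)+h\zeta_{k+1}+e_{k+1},\qquad q_{k+1}=q_k+h\Pi p_{k+1}/m+e'_{k+1},\tag{A.1}$$

where, with $\mathbb E_k$ denoting conditional expectation:

- $e_{k+1}$ and $e'_{k+1}$ are $O_*(h^2)$ and have conditional means $O_*(h^3)$;
- $\zeta_{k+1}=O_*(1)$ and $\mathbb E_k\zeta_{k+1}=0$;
- $\mathbb E_k\zeta_{k+1}^{\otimes2}=\Sigma(x(Y_k))+O_*(h)$ and $\mathbb E_k\zeta_{k+1}^{\otimes3}=\theta\kappa(x(Y_k))+O_*(h)$.

We write $\Phi(y)$ for the result of step (A.1) from $y$ with $\zeta=e=e'=0$.

**Theorem 6 (comparison).** *Let $Y$ and $Y'$ be admissible, of any types. If $\psi\in C^5$ and its derivatives of orders $0$ to $5$ are bounded by $1$, then for every $\delta>0$,*

$$|\mathbb E\psi(Y_K)-\mathbb E\psi(Y'_K)|\le C_\delta\,\epsilon^{1/4-\delta}.$$

The first lemma supplies the moment bounds required by Definition 5. Let $H=V(x)+\frac m2|v|^2+C_0$, with $C_0$ chosen so that $H\asymp1+|x|^2+|v|^2$.

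**Lemma 7.** *Let $Y$ be adapted and $R_k=1+\max_{j\le k}(|x(Y_j)|+|v(Y_j)|)$. Suppose that $R_0\le C$ and*

$$p_{k+1}=p_k-hV'(x(Y_k))+h\zeta_{k+1}+O(h^2R_k),\qquad q_{k+1}=q_k+hv(Y_{k+1})+O(h^2R_k),$$

*where $\zeta_{k+1}=O(R_k)$ is adapted and $\mathbb E_k\zeta_{k+1}=0$. Then $R_K=O_*(1)$.*

*Proof.* The hypotheses give $x(Y_{k+1})=x(Y_k)+hv(Y_k)+O(h^2R_k)$. The terms $hv\cdot V'$ in the increment of $H$ cancel, leaving

$$H_{k+1}-H_k=h\,v(Y_k)\cdot\zeta_{k+1}+O(h^2R_k^2).$$

For $r\ge2$, Burkholder's inequality and $Kh^2\le T$ give $\|R_k^2\|_r^2\le C+Ch^2\sum_{j<k}\|R_j^2\|_r^2$. Apply Gronwall's inequality. ∎

The *reference chain of type $\theta$* is (A.1) with $e=e'=0$ and

$$\zeta_{k+1}=\sqrt{1-\theta/2}\;\sigma(x)G_{k+1}+2\theta J_{k+1}\,\eta(x,\xi_{k+1}),\qquad x=x(Y_k).$$

Here $G_k$ is standard Gaussian, $J_k$ is Bernoulli$(1/8)$, and all the variables $G_k,J_k,\xi_k$ are independent. The first three conditional moments of $\zeta$ are exactly $0$, $\Sigma$ and $\theta\kappa$. Let $P$ be the transition operator, and set

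$$n=\lceil1/h\rceil,\qquad[\phi](y)=\sum_{r=1}^5\nu^r|\nabla^r\phi(y)|.$$

**Lemma 8 (smoothing).** *For $\phi\in C_b^5$ and $j\ge0$, the reference chain started at $y$ satisfies*

$$[P^j\phi](y)^2\le C\operatorname{Var}_y\phi(Y_j)+C\,\mathbf 1_{j<n}\,P^j\big([\phi]^2\big)(y).$$

*Proof.* Given a displacement $a=(a^q,a^p)$, define for $0\le i\le n$

$$a_i^p=\Big(1-\frac in\Big)\Big(a^p+\frac in\,w\Big),\qquad a_0^q=a^q,\qquad a^q_{i}=a^q_{i-1}+h\Pi a^p_{i}/m\quad(i\ge1).$$

Choose $w\in N$ so that $a_n^q=0$, and put $a_i=0$ for $i>n$. Since $h\sum_{i\le n}\frac in(1-\frac in)\to\frac16$, the vector $w$ is a uniformly bounded linear function of $a$. Hence $|a_i|\le C|a|$ and $|a^p_{i+1}-a^p_i|\le Ch|a|$.

Subtract $a_i$ from the chain started at $y+a$. The resulting sequence $\tilde Y$ starts at $y$ and obeys the same rule for $q$. Given the past and $(J_{i+1},\xi_{i+1})$, its increment $(\tilde p_{i+1}-\tilde p_i)/h$ is Gaussian with mean

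$$b(\tilde Y_i+a_i)+2\theta J_{i+1}\eta\big(x(\tilde Y_i+a_i),\xi_{i+1}\big)-(a^p_{i+1}-a^p_i)/h$$

and covariance $(1-\theta/2)\Sigma(x(\tilde Y_i+a_i))$. Let $\ell_i(a)$ be the ratio of this Gaussian density to the one at $a=0$, evaluated along the chain $Y$ started at $y$. Then

$$P^j\phi(y+a)=\mathbb E_y\big[\phi(Y_j+a_j)L_j(a)\big],\qquad L_j=\prod_{i<j\wedge n}\ell_i.\tag{A.2}$$

As a function of $G_{i+1}$, $\ell_i(a)$ is the density of a Gaussian law relative to the standard one. The mean and covariance of that law equal $0$ and $I$ at $a=0$, and have five uniformly bounded derivatives for $|a|\le1$. For the covariance, this holds because $\sigma(x)^{-1}\eta(x,\xi)$ has identity covariance, while $\sigma^{-1}$ and the derivatives of $\eta$ are bounded.

It follows that we may differentiate (A.2) under the expectation near $a=0$. Moreover, every derivative of $\ell_i$ at $0$ of order $1$ to $5$ has conditional mean zero and bounded conditional variance.

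By the Leibniz rule, a derivative of $L_j$ at $0$ of order $r\ge1$ is a mean-zero martingale in $j$. Its increments are sums of products of lower derivatives of $L_j$ with derivatives of $\ell_j$. There are at most $n$ increments, so induction on $r$ gives

$$\mathbb E|\nabla^rL_j(0)|^2\le Cn^r\le C\nu^{-2r}.$$

Now differentiate (A.2) and use Cauchy–Schwarz. When all derivatives fall on $L_j$, we may first subtract the mean of $\phi(Y_j)$. The other terms vanish if $j\ge n$, since then $a_j=0$. ∎

Let $\psi_k=P^{K-k}\psi$. Start the reference chain from $y$ at time $k$, and consider the bounded martingale $\mathsf M_j=\psi_{(k+j)\wedge K}(Y_{(k+j)\wedge K})$. With weights $\pi_j=h(1-h)^j$, define

$$\mathcal V_{k,j}(y)=\operatorname{Var}\mathsf M_j,\qquad D_k^2=\sum_{j\ge0}\pi_j\mathcal V_{k,j},\qquad\Psi_k=\psi_k^2+D_k^2=\sum_{j\ge0}\pi_j\,\mathbb E\mathsf M_j^2.$$

Then $0\le\Psi_k\le1$, $0\le D_k\le1$ and $D_K=0$.

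**Lemma 9.** *For $k<K$ we have $P\Psi_{k+1}-\Psi_k\ge hD_k^2$. For $k\le K$ we have $[\psi_k]+[\Psi_k]\le C(D_k+\nu)$.*

*Proof.* The Markov property gives $\Psi_k=h\psi_k^2+(1-h)P\Psi_{k+1}$, which implies the first claim.

The variance $\mathcal V_{k,j}$ is nondecreasing in $j$, so

$$\mathcal V_{k,n}\le\sum_j\pi_j\mathcal V_{k,j+n}\le(1-h)^{-n}D_k^2\le CD_k^2.\tag{A.3}$$

Apply Lemma 8 with $j=n\wedge(K-k)$, using $[\psi]\le C\nu$ when $j<n$. This gives $[\psi_k]^2\le C(\mathcal V_{k,n}+\nu^2)$, which proves the bound on $\psi_k$. In particular $[\psi_k]\le C$, and so $[\psi_k^2]\le C[\psi_k]$.

Next let $j'=j\wedge(K-k)$. We have $\operatorname{Var}(\mathsf M_j^2)\le4\mathcal V_{k,j}$ and $P^{j'}\mathcal V_{k+j',n}=\mathcal V_{k,j+n}-\mathcal V_{k,j}$. Lemma 8 therefore gives

$$\big[P^{j'}\psi_{k+j'}^2\big]^2\le C(\mathcal V_{k,j+n}+\nu^2).$$

Average with the weights $\pi_j$, and use Jensen's inequality and (A.3). ∎

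**Proposition 10.** *Let $Y$ be admissible of type $\theta'$, let the reference chain have type $\theta$, and put $\bar D_k=\nu+\|D_k(Y_k)\|_2$. Then $\sum_{k\le K}\bar D_k^2\le C\nu^{-2}$, and*

$$\mathbb E\psi(Y_K)-\psi_0(y_0)=\frac{\theta'-\theta}6\sum_{k<K}h^3\,\mathbb E\big[\kappa(x(Y_k)):\nabla_p^3\psi_{k+1}(\Phi(Y_k))\big]+O(\nu).\tag{A.4}$$

*Proof.* Let $\phi$ be $\psi_{k+1}$ or $\Psi_{k+1}$. Lemma 9 gives $|\nabla^r\phi|\le C\nu^{-r}$ for $r\le5$. Since $h/\nu=\nu$, it also gives

$$\|\nabla^r\phi(y')\|_2\le C\nu^{-r}\bar D_{k+1}\qquad\text{if }1\le r\le4\text{ and }y'-Y_{k+1}=O_*(h).\tag{A.5}$$

The increment $\Xi=Y_{k+1}-\Phi(Y_k)$ equals $(0,h\zeta_{k+1})+O_*(h^2)$. Its conditional moments are

$$\mathbb E_k\Xi=O_*(h^3),\qquad\mathbb E_k\Xi^{\otimes2}=h^2\Sigma+O_*(h^3),\qquad\mathbb E_k\Xi^{\otimes3}=\theta'h^3\kappa+O_*(h^4),$$

where $\Sigma$ and $\kappa$ are evaluated at $x(Y_k)$ and act in the $p$ variables. One reference step from $Y_k$ satisfies the same relations with $\theta$ in place of $\theta'$.

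Expand both steps about $\Phi(Y_k)$ to order four. By (A.5) and Cauchy–Schwarz, the errors at orders $1,2,3,4$ are at most $C\bar D_{k+1}$ times $\nu^5,\nu^4,\nu^5,\nu^4$ respectively. The Taylor remainder is $O(h^5\nu^{-5})=O(\nu^4\bar D_{k+1})$. Thus

$$\mathbb E\big[\phi(Y_{k+1})-P\phi(Y_k)\big]=\frac{\theta'-\theta}6h^3\,\mathbb E\big[\kappa(x(Y_k)):\nabla^3_p\phi(\Phi(Y_k))\big]+O(\nu^4\bar D_{k+1}).\tag{A.6}$$

The whole right side is $O(\nu^3\bar D_{k+1})$.

Take $\phi=\Psi_{k+1}$, sum over $k$, and use Lemma 9:

$$1\ge\nu^2\sum_{k\le K}\mathbb ED_k(Y_k)^2-C\nu^3\sum_{k\le K}\bar D_k.$$

Let $S=\sum_{k\le K}\bar D_k^2$. Since $K\le T\nu^{-4}$, we obtain $\nu^2S\le C+C\nu\sqrt S$. Hence $S\le C\nu^{-2}$, and consequently $\nu^4\sum_k\bar D_k\le C\nu$.

Finally, sum (A.6) with $\phi=\psi_{k+1}$. Since $\psi_0(Y_0)-\psi_0(y_0)=O_*(h/\nu)$, this gives (A.4). ∎

*Proof of Theorem 6.* Write $\psi_0^\theta$ to indicate the type of the reference chain. By (A.4), every admissible sequence of type $\theta$ satisfies $\mathbb E\psi(Y_K)=\psi^\theta_0(y_0)+O(\nu)$. It therefore suffices to find one sequence of type $0$ for which the sum in (A.4), with $\theta=1$, is $O(\epsilon^{1/4-\delta})$.

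Let $Z$ follow (A.1) with $e=e'=0$ and $\zeta_{k+1}=\sigma(x(Z_k))\varsigma_{k+1}$, where the $\varsigma_k$ are iid uniform on $\{\pm1\}^d$. Let $Z_0$ be independent of them and uniform on the ball of radius $h$ about $y_0$. By Lemma 7, $Z$ is admissible of type $0$.

*Step 1: entropy.* For fixed $q$ and $\varsigma$, the update of $p$ has derivative $I+O(h^2)$, since $b$ and $\sigma\circ x$ have $p$-derivatives $O(h)$. The update of $q$ is a shear. So for fixed $\varsigma$ the step is a diffeomorphism with Jacobian determinant $1+O(h^2)$.

Each $Z_k$ has a bounded, compactly supported density, and hence a finite differential entropy $\operatorname{Ent}$. The mutual information $I_k$ between $\varsigma_{k+1}$ and $Z_{k+1}$ is

$$I_k=\operatorname{Ent}(Z_{k+1})-\operatorname{Ent}(Z_{k+1}\mid\varsigma_{k+1})=\operatorname{Ent}(Z_{k+1})-\operatorname{Ent}(Z_k)+O(h^2).$$

We have $\operatorname{Ent}(Z_0)\ge-C\log(1/h)$. Also $\operatorname{Ent}(Z_K)\le C\log(1/h)$, because $\mathbb E|Z_K|^2\le Ch^{-2}$. Therefore

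$$\sum_{k<K}I_k\le C\log(1/\epsilon).\tag{A.7}$$

By Pinsker's inequality, each coordinate $\mu^j=\mathbb E[\varsigma^j_{k+1}\mid Z_{k+1}]$ satisfies $\|\mu^j\|_2^2\le2I_k$.

*Step 2: integration by parts.* Define matrices $B^j_{ab}(x)=\sum_l\kappa_{abl}(x)(\sigma(x)^{-1})_{jl}$. They and their first derivatives have polynomial growth. We evaluate in two ways the quantity

$$T_k=\sum_j\mathbb E\big[\varsigma_{k+1}^j\,B^j(x(Z_{k+1})):\nabla_p^2\psi_{k+1}(Z_{k+1})\big].$$

First, $x(Z_{k+1})-x(Z_k)=O_*(h)$. By (A.5), replacing $B^j(x(Z_{k+1}))$ with $B^j(x(Z_k))$ costs $O(\bar D_{k+1})$. Now expand $\nabla_p^2\psi_{k+1}$ to first order about $\Phi(Z_k)$. The constant term contributes zero. The errors are $O(h^2\nu^{-4}\bar D_{k+1})=O(\bar D_{k+1})$. Since $\mathbb E_k[\varsigma^j(\sigma\varsigma)_i]=\sigma_{ij}$, we get

$$T_k=h\,\mathbb E\big[\kappa(x(Z_k)):\nabla_p^3\psi_{k+1}(\Phi(Z_k))\big]+O(\bar D_{k+1}).$$

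Second, conditioning on $Z_{k+1}$ replaces $\varsigma^j_{k+1}$ with $\mu^j$. Split according to whether $|B^j|\le\epsilon^{-\delta/2}$, and use $|\mu^j|\le1$ and $B^j=O_*(1)$. This gives $\|\mu^jB^j\|_2\le C(\epsilon^{-\delta/2}\sqrt{I_k}+\nu^2)$, and so

$$|T_k|\le C\big(\nu^{-2}\epsilon^{-\delta/2}\sqrt{I_k}+1\big)\bar D_{k+1}.$$

Combining the two evaluations, the sum in (A.4) has absolute value at most

$$C\sum_{k<K}\big(\nu^2\epsilon^{-\delta/2}\sqrt{I_k}+\nu^4\big)\bar D_{k+1}\le C\nu\,\epsilon^{-\delta/2}\sqrt{\log(1/\epsilon)},$$

by Cauchy–Schwarz, (A.7) and Proposition 10. ∎

## B Proof of Main Theorems

### B.1 Weak approximation

Put $\Delta_k=x_{k+1}-x_k$ and $\lambda_k=g'(z_k)$. Optimality in the $z$-step gives $u_k=\epsilon\lambda_k$. Thus (3) becomes

$$c\Delta_k=-A^\top r_k-\epsilon(F_{k+1}+A^\top\lambda_k),\tag{B.1}$$

$$r_{k+1}=(1-\alpha)(r_k+A\Delta_k)+\epsilon(\lambda_{k+1}-\lambda_k).\tag{B.2}$$

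Define $Y_k=(q_k,p_k)$ and $\bar x_k=x(Y_k)$ by

$$p_k=h^{-1}\big(M_0x_k-\alpha^{-1}A^\top r_k\big),\qquad v_k=\Pi p_k/m,\qquad q_k=\Pi x_k+\beta hv_k.$$

Then $Y_0=y_0$. Subtract $r_k$ from (B.2), apply $A^\top$, and eliminate $A^\top r_k$ on the right using (B.1). The result is the exact identity

$$p_{k+1}-p_k=-h\big[\gamma\Delta_k+F_{k+1}+A^\top\lambda_k+\alpha^{-1}A^\top(\lambda_{k+1}-\lambda_k)\big].\tag{B.3}$$

**Proposition 11.** *This sequence is admissible of type $1$, and $(x_k,r_k/h)=(\bar x_k,-\beta Av_k)+O_*(h)$.*

*Proof.* We have $\Pi A^\top r_k=-c_*hv_k$. Let $r_k^\perp$ be the component of $r_k$ orthogonal to $AN$. The definitions give

$$r_k=-\beta hAv_k+r_k^\perp,\qquad\bar x_k=x_k+\beta hv_k-\alpha^{-1}M_0^+A^\top r_k^\perp.\tag{B.4}$$

Since $f'$ and $g'$ grow at most linearly, (B.1) and (B.2) imply, for small $\epsilon$,

$$r_{k+1}=\Theta r_k+O\big(\epsilon(1+|x_k|+|r_k|)\big),\qquad\Theta=\alpha\frac{AA^\top}{\|A\|^2}-(\alpha-1)I.$$

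The symmetric matrix $\Theta$ is the identity on $AN$. Its norm on $(AN)^\perp$ is less than $1$, because $1<\alpha<2$.

Define $R_k$ as in Lemma 7. By (B.4), $1+|x_k|+|r_k|\le C(R_k+|r_k^\perp|)$. Hence $|r^\perp_{k+1}|\le\varrho|r_k^\perp|+C\epsilon R_k$ with a fixed $\varrho<1$. As $r_0=0$ and $R_k$ is nondecreasing, both $r_k^\perp$ and $r_{k+1}-r_k$ are $O(h^2R_k)$.

Now (B.1) gives $\Delta_k=hv_k+O(h^2R_k)$. So, up to errors $O(h^2R_k)$,

$$x_k=\bar x_k-\beta hv_k,\quad x_{k+1}=\bar x_k+\alpha^{-1}hv_k,\quad z_k=A\bar x_k,\quad z_{k+1}=A\bar x_k+hAv_k.$$

Insert these in (B.3) and set $\zeta_{k+1}=\eta(\bar x_k,\xi_{k+1})$. Lipschitz continuity of the gradients gives the hypothesis on $p$ in Lemma 7. Expanding one order further gives

$$p_{k+1}=p_k-hV'(\bar x_k)+h\zeta_{k+1}-h^2\Gamma(\bar x_k,\xi_{k+1})v_k+O(h^3R_k^2),\tag{B.5}$$

where $\Gamma(x,\xi)=\gamma I+(\alpha^{-1}-\omega_1)f''(x,\xi)+A^\top g''(Ax)A$ has mean $\Gamma(x)$.

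Applying $\Pi$ to (B.1) and using (B.3), we find

$$c\,\Pi\Delta_k=c_*hv_k+mh(v_{k+1}-v_k)+O(h^3R_k).$$

Since $c=c_*+O(h^2)$ and $m/c_*+\beta=1$, it follows that $q_{k+1}=q_k+hv_{k+1}+O(h^3R_k)$.

Lemma 7 now gives $R_K=O_*(1)$. In (B.5), the term $h^2(\Gamma(\bar x_k,\xi_{k+1})-\Gamma(\bar x_k))v_k$ has conditional mean zero, so it may be included in $e_{k+1}$. The cutoff in $b$ contributes $O_*(h^3)$. This proves admissibility, and (B.4) gives the last claim. ∎

For the SDE, put $Q_t=\Pi X_t$ and $\mathsf P_t=M_0X_t/h+mU_t$. Then $X=x(Q,\mathsf P)$ and $U=v(Q,\mathsf P)$, and (4) reads

$$dQ=h^{-1}U\,dt,\qquad d\mathsf P=-\big[h^{-1}V'(X)+\Gamma(X)U\big]dt+\sigma(X)\,dW.$$

The coefficients are locally Lipschitz with linear growth, so there is a unique global solution. In Itô's formula for $H(X,U)$ the terms of order $1/h$ cancel:

$$dH=\Big[\frac{\operatorname{tr}(\Pi\Sigma)}{2m}-U\cdot\Gamma U-V'\cdot M_0^+V'+O(hH)\Big]dt+\big(U+hM_0^+V'\big)\cdot\sigma\,dW.\tag{B.6}$$

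Both coefficients are $O(H)$. Hence $\sup_{t\le T}H=O_*(1)$.

**Proposition 12.** *The sequence $Y'_k=(Q_{k\epsilon}+\frac h2U_{k\epsilon},\;\mathsf P_{k\epsilon})$ is admissible of type $0$.*

*Proof.* We have $Y_0'=y_0$. Let $t=k\epsilon$ and $\bar x=x(Y'_k)=X_t+\frac h2U_t$. Uniformly for $s\in[0,1]$,

$$U_{t+s\epsilon}=U_t+O_*(h),\qquad X_{t+s\epsilon}=\bar x+(s-\tfrac12)hU_t+O_*(h^2).$$

Since $s-\frac12$ integrates to zero, the drift of $\mathsf P$ over one step is $-hV'(\bar x)-h^2\Gamma(\bar x)U_t+O_*(h^3)$. The noise

$$\zeta_{k+1}=h^{-1}\int_t^{t+\epsilon}\sigma(X)\,dW=h^{-1}\sigma(\bar x)(W_{t+\epsilon}-W_t)+O_*(h)$$

has the required moments. Finally,

$$e'_{k+1}=h\Big[\int_0^1U_{t+s\epsilon}\,ds-\tfrac12(U_t+U_{t+\epsilon})\Big]=O_*(h^2).$$

Its conditional mean is $O_*(h^3)$, because $\mathbb E_kU_{t+s\epsilon}=U_t-sh\Pi V'(\bar x)/m+O_*(h^2)$ and the trapezoidal rule is exact for affine functions. ∎

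*Proof of Theorem 1.* For $\varphi\in C_b^5$, apply Theorem 6 to a multiple of $\psi(y)=\varphi(x(y),-\beta Av(y))$. Propositions 11 and 12 give the bound $C_\delta\|\varphi\|_{C^5}\,\epsilon^{1/4-\delta/2}$.

For polynomial growth, multiply $\varphi$ by a smooth cutoff at radius $\epsilon^{-\delta'}$. By the moment bounds, this changes both expectations by $O(\epsilon)$. The new $C^5$ norm is $O(\epsilon^{-\delta/2})$ if $\delta'$ is small enough. ∎

### B.2 Optimality

*Proof of Theorem 2.* Let $\chi_0\in C_c^\infty(\mathbb R^2)$ equal $1$ on $\{|x|\le2\}$. For a small fixed $\mu>0$, set

$$f_0(x)=\tfrac12x_{(1)}^2+\tfrac18x_{(2)}^2+\tfrac\mu2x_{(1)}x_{(2)}^2\chi_0(x),\qquad f(x,\xi)=m\big(f_0(x)-\xi\cdot x\big).$$

This is strongly convex for small $\mu$. The coordinates of $\xi$ are independent and bounded, with mean $0$, variance $1$ and third moment $\kappa_3\ne0$. The second problem uses $(\xi_{(1)},-\xi_{(2)})$. Take $x_0=(1,0)$ and $\varphi(x)=x_{(2)}^3\chi_0(x)$.

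By (B.1) and (B.3), the scheme is exactly

$$v_{k+1}=v_k-hf_0'(x_k)+h\xi_{k+1},\qquad x_{k+1}=x_k+hv_k+\tfrac h\alpha(v_{k+1}-v_k).\tag{B.7}$$

*Step 1: an unstable orbit.* The equation $\ddot x=-f_0'(x)$ has the solution $(\cos s,0)$. Its linearization consists of a harmonic oscillator and the Mathieu equation $\ddot\phi+(\frac14+\mu\cos s)\phi=0$. In the coordinates $(\phi,2\dot\phi)$, variation of constants gives the period map

$$-I+\pi\mu\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(\mu^2).$$

Its determinant is $1$. For small $\mu$ there are therefore $\lambda>0$ and solutions $\phi_\pm$ with $\phi_\pm(0)=1$ and $\phi_\pm(s+2\pi)=-e^{\pm2\pi\lambda}\phi_\pm(s)$.

As $\mu\to0$, $\phi_-$ tends uniformly on $[0,2\pi]$ to $\cos\frac s2+\sin\frac s2$, whose cube has integral $20/3$. We can thus fix $\mu$ so that

$$\int_0^\infty\phi_-^3=\big(1+e^{-6\pi\lambda}\big)^{-1}\int_0^{2\pi}\phi_-^3\ne0.$$

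The propagator of the full linearization satisfies $|\mathcal U(s,s')|\le Ce^{\lambda(s-s')}$ for $s\ge s'$.

Fix $\delta_1\in(0,\frac14)$. Choose $s_*\in2\pi\mathbb N$ with $e^{\lambda s_*}\asymp\nu^{3\delta_1-1}$, and let $K=\lfloor s_*/h\rfloor$. Then $K\epsilon\to0$. The response of $x_{(2)}(s_*)$ to a unit impulse in $v_{(2)}$ at time $s$ is

$$\Lambda(s)=\big[\phi_+(s_*)\phi_-(s)-\phi_-(s_*)\phi_+(s)\big]/\mathsf w,$$

where $\mathsf w=\dot\phi_+\phi_--\dot\phi_-\phi_+$ is a nonzero constant. The second product is bounded on $[0,s_*]$, so

$$\Big|\int_0^{s_*}\Lambda^3\Big|\asymp e^{3\lambda s_*}.\tag{B.8}$$

*Step 2: the iterates stay near the orbit.* We pass from one problem to the other by changing the sign of $\xi_{j,(2)}$ for one $j\le K$ at a time. Fix $j$. Replace this variable by a parameter $t$ in a fixed symmetric interval containing its support. The other variables remain independent, bounded and centered.

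Let $\mathsf e_k$ be the deviation of $(x_k,v_k)$ from the orbit at time $kh$. While $|\mathsf e_k|\le1$,

$$\mathsf e_{k+1}=\mathcal U(kh+h,kh)\,\mathsf e_k+h(0,\xi_{k+1})+O(h^2+h|\mathsf e_k|^2).$$

By Hoeffding's inequality, the propagated sum of the random terms is at most $\nu^{1-\delta_1}e^{\lambda kh}$ for all $k\le K$, outside an event of probability $O(\epsilon^{10})$ that does not depend on $t$. We work off this event.

The parameter $t$ and the $O(h^2)$ terms contribute $O(he^{\lambda kh})$. Induction on $k$ then gives

$$|\mathsf e_k|\le2\nu^{1-\delta_1}e^{\lambda kh}\le C\nu^{2\delta_1},$$

since the quadratic terms contribute $O(\nu^{2-2\delta_1}e^{2\lambda kh})=o(\nu^{1-\delta_1}e^{\lambda kh})$.

*Step 3: replacement.* The Jacobian of step $k$ of (B.7) is $\mathcal U(kh+h,kh)+O(h\nu^{2\delta_1})$. Since $s_*\nu^{2\delta_1}\to0$, Gronwall's inequality shows that the product of the Jacobians from time $i$ to time $k$ is $\mathcal U(kh,ih)+o(e^{\lambda(k-i)h})$, uniformly.

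Differentiate (B.7) in $t$. Induction on $r$ gives

$$|\partial_t^r(x_k,v_k)|\le C\big(he^{\lambda(k-j)h}\big)^r,\qquad 1\le r\le4,\quad j\le k\le K.$$

Indeed, for $r\ge2$ the source term at step $i$ is $O\big(h(he^{\lambda(i-j)h})^r\big)$, and it grows faster than the propagator.

Put $b_j=he^{\lambda(s_*-jh)}$, which is $o(1)$. We have $\partial_tx_{K,(2)}=h\Lambda(jh)+o(b_j)$ and $x_{K,(2)}=o(1)$. Therefore

$$\partial_t^3\varphi(x_K)=6h^3\Lambda(jh)^3+o(b_j^3),\qquad\partial_t^4\varphi(x_K)=o(b_j^3).$$

The variables $\pm\xi_{j,(2)}$ have the same first two moments. By Taylor's formula at $t=0$, the $j$th replacement contributes $2\kappa_3h^3\Lambda(jh)^3+o(b_j^3)+O(\epsilon^{10})$ to the difference of expectations. Summing over $j$ and using (B.8),

$$|\mathbb E\varphi(x_K)-\mathbb E\varphi(\tilde x_K)|\asymp h^2e^{3\lambda s_*}\asymp\nu^{1+9\delta_1}.$$

Choose $\delta_1<4\delta/9$. ∎

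### B.3 The limit of the fluctuations

Since $X_t-X_{k\epsilon}=O_*(h)$ for $|t-k\epsilon|\le\epsilon$, Theorem 1 reduces both remaining statements to the corresponding statements for (4).

*Proof of Corollary 3.* Let $H_0=V(X)-V(x_*)+\frac m2|U|^2$. We have $|V'|^2\le CH_0$ and $\operatorname{tr}(\Pi\Sigma)\ge a_0$. For small $h$, (B.6) gives $\frac d{dt}\mathbb EH_0\ge c_1-C\,\mathbb EH_0$ with $c_1>0$. Thus $\int_{t_1}^{t_2}\mathbb EH_0\,dt$ has a positive lower bound independent of $\epsilon$.

Itô's formula for $mU\cdot(X-x_*)$ gives

$$\int_{t_1}^{t_2}m\,\mathbb E|U|^2\,dt=\int_{t_1}^{t_2}\mathbb E\big[\Pi V'(X)\cdot(X-x_*)\big]dt+O(h).$$

Hence $\int_{t_1}^{t_2}\mathbb EH_0\,dt\le C\int_{t_1}^{t_2}\mathbb E|X-x_*|^2dt+O(h)$, which proves the claim. ∎

*Proof of Theorem 4.*

*Step 1: the averages.* Let $q_*(w)$ minimize $V(\cdot,w)$, and put

$$\mathsf s=(q-q_*)\Big(2\int_0^1(1-t)\,\partial_q^2V\big(q_*+t(q-q_*),w\big)\,dt\Big)^{1/2}.$$

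Then $\mathsf s$ is $C^5$ and $\mathsf s^2/2=V-V_*$. The derivative $\partial_q\mathsf s=\partial_qV/\mathsf s$ lies between two positive constants. Let $\mathsf q(\mathsf s,w)$ be the inverse function.

The orbit of energy $\mathcal E=R^2/2$ is $(\mathsf s,\sqrt m\,v)=R(\cos\vartheta,\sin\vartheta)$, with time element $\sqrt m\,\partial_{\mathsf s}\mathsf q\,|d\vartheta|$. So the periods are uniformly bounded, and

$$\langle\phi\rangle=\int_0^{2\pi}\phi\,\partial_{\mathsf s}\mathsf q\,d\vartheta\Big/\int_0^{2\pi}\partial_{\mathsf s}\mathsf q\,d\vartheta.$$

For $\phi\in C^2$ this is $C^2$ in $(R,w)$ and even in $R$. It is therefore locally Lipschitz in $(\mathcal E,w)$, including at $\mathcal E=0$. In the same way, $\langle\Sigma_{11}v^2\rangle=\mathcal E\,\mathsf a(\mathcal E,w)$, where $\mathsf a=\frac2m\langle\Sigma_{11}\sin^2\vartheta\rangle$ is positive and locally Lipschitz.

*Step 2: uniqueness.* Stop on leaving a compact set and change time by $\mathsf a$. System (5) then has Lipschitz drift, and its only noise term is $\sqrt{\mathcal E}\,dB$. For two solutions driven by the same $B$, the local time of $\mathcal E-\mathcal E'$ at zero vanishes, because $|\sqrt{\mathcal E}-\sqrt{\mathcal E'}|^2\le|\mathcal E-\mathcal E'|$ (Revuz and Yor, 1999, §IX.3). Tanaka's formula and Gronwall's inequality, applied to $\mathbb E(|\mathcal E-\mathcal E'|+|w-w'|)$, give pathwise uniqueness. Uniqueness in law follows by the Yamada–Watanabe theorem and by undoing the time change.

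*Step 3: averaging.* Let $\mathcal E^\epsilon=\mathcal E(X,U)$ and $w^\epsilon=(I-\Pi)X$. By (4) and (B.6), up to drift and diffusion coefficients of size $O_*(h)$,

$$dw^\epsilon=-M_0^+V'dt,\qquad d\mathcal E^\epsilon=\Big[\frac{\Sigma_{11}}{2m}-\Gamma_{11}|U|^2-(V'-V_*')\cdot M_0^+V'\Big]dt+U\cdot\sigma\,dW.\tag{B.9}$$

All coefficients are $O_*(1)$, so these processes are tight.

Let $\phi$ be continuous with polynomial growth, and put $\tilde\phi=\phi-\langle\phi\rangle(\mathcal E(x,v),w)$. We claim that

$$\mathbb E\Big|\int_0^t\tilde\phi(X_s,U_s)\,ds\Big|\longrightarrow0.\tag{B.10}$$

Divide $[0,t]$ into intervals of length $Lh$, with $L$ fixed. On each interval, Gronwall's inequality keeps $(X,U)$ within $O_*(\sqrt h)$ of the periodic orbit through its initial point, run at speed $1/h$. The constants here depend on $L$.

The function $\tilde\phi$ has mean zero over each period, and the periods are bounded. So its average along this piece of orbit is $O_*(1/L)$, with constants independent of $L$. By continuity and the moment bounds, the upper limit in (B.10) is at most $C/L$. Letting $L\to\infty$ proves the claim.

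Apply Itô's formula to smooth compactly supported functions of $(\mathcal E^\epsilon,w^\epsilon)$. By (B.9) and (B.10), every limit point solves the martingale problem of (5). This proves existence, and Step 2 gives convergence in law. The statement about time averages follows from (B.10) with $\phi=\varphi$, together with the moment bounds. ∎
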